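# Separable Nonconvex Optimization Is CLS-Complete with a Fixed Number of Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed methods such as proximal ADMM exploit small local problems, a separable objective and thin coupling. For nonconvex problems, their worst-case guarantees are nevertheless polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$. This paper shows that the structure cannot remove this dependence unless CLS = FP. We prove that computing a stationary point is CLS-complete, and hence as hard as finding an approximate stationary point of a general smooth function over a polytope. This holds even if i) every agent has two variables, a box constraint and a quadratic cost, ii) there is no composite objective, and iii) the agents share only 17 linear constraints, however many agents there are. The main device is a Boolean circuit that is evaluated through a single coupling constraint without creating spurious stationary points. The result strengthens the known hardness of box-constrained quadratic programming. It also applies to the fixed points of proximal ADMM with a discounted dual update, and to model predictive control with fixed state and input dimensions.

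## 1 Introduction

Many networked systems consist of a large number of simple agents that compete for a few shared resources. Their coordination leads to the problem

$$
\min_{\mathbf x}\ F(\mathbf x)=g(\mathbf x)+\sum_{i=1}^N f_i(\mathbf x_i)\quad\text{s.t.}\quad \sum_{i=1}^N\mathbf A_i\mathbf x_i=\mathbf b\in\mathbb R^m,\qquad \mathbf x_i\in\mathbf X_i, \tag{P}
$$

where the sets $\mathbf X_i$ are compact and convex, and the costs are smooth but possibly nonconvex.

Yang, Jia, Xu, Guan and Spanos [1] proposed a proximal ADMM for (P) with penalty $\rho$, in which the multiplier is discounted by a factor $1-\tau$. Its fixed points violate the coupling constraints by $\tau\|\boldsymbol\lambda\|/\rho$, and their experiments show that a smaller ratio $\tau/\rho$ slows the method down. This raises a question about the problem itself. Suppose that $g=0$ and that both $m$ and the size of each agent are fixed. Can an $\epsilon$-stationary point then be computed in time polynomial in the input size and $\log(1/\epsilon)$?

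**Table 1.** Complexity of stationary points of (P).

| Type | Agents | Coupling | Result | Papers |
|---|---|---|---|---|
| 1 | Convex quadratic, polyhedral sets | Any $m$ | Polynomial time | [2] |
| 2 | One variable, quadratic | $g=0$, $m=1$ | Polynomial time | [3, 4] |
| 3 | Smooth nonconvex | Any $m$ | Polynomial in $1/\epsilon$ | [5–7] |
| 4 | One agent, cost given by a circuit | None | CLS-complete | [8] |
| 5 | One variable | General $g$ of degree 5 or 2 | CLS-complete | [9, 10] |
| 6 | Two variables, quadratic | $g=0$, $m=17$ | CLS-complete | This paper |

The first two categories (Types 1 and 2) suggest a positive answer. In particular, Moré and Vavasis [3] and Vavasis [4] compute local minimizers of nonconvex quadratic knapsack problems in polynomial time, although global minimization is NP-hard [11]. Thin coupling therefore does help in the simplest case.

The third category (Type 3) consists of augmented Lagrangian and ADMM methods. Under their respective assumptions, they need $O(\epsilon^{-2})$ iterations for polyhedral sets [5], $\tilde O(\epsilon^{-3})$ with Jacobian updates [6], and $O(\epsilon^{-5/2})$ with an accelerated multiplier update [7].

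The next two categories (Types 4 and 5) are hardness results. The class CLS, which equals PPAD ∩ PLS, captures the computation of approximate stationary points of general smooth functions over polytopes [8]. It is hard under cryptographic assumptions [12]. The closest work to ours is by Fearnley, Goldberg, Hollender and Savani [10], who proved that box-constrained quadratic programs are already CLS-complete.

These results do not answer the question. Type 4 places the whole difficulty inside one agent. In Type 5, the usual separable reformulation needs a number of constraints that grows with the dimension. With fixed $m$, agents can influence one another only through a fixed number of prices, and to our knowledge no hardness result for stationary points was known in this setting.

Our main contributions are as follows.

- We prove that computing a stationary point of (P) is CLS-complete for two-variable quadratic agents, $g=0$ and $m=17$, even under Slater's condition.
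- We obtain the hardness theorem of [10], by a different proof, for Hessians that are $2\times2$ block diagonal plus a positive semidefinite matrix of rank 17.
- We deduce hardness for the fixed points of the method in [1] and for nonconvex model predictive control in fixed dimension.

Several ingredients come from earlier work. A valley that deepens along a hidden line appears in [12–14]. Copies of a circuit that take turns holding and recomputing a state appear in [9, 15], and geometrically weighted gates in [10, 15]. Packing many equations into the digits of one is the classical subset-sum device. The new task is to combine them with a fixed number of prices while excluding every spurious stationary point, including saddle points.

Section 2 constructs the instance and Section 3 proves the main theorem. Section 4 gives an example and applications, and Section 5 concludes.

## 2 The Hard Instance

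### 2.1 Notations

We write $\mathbf A=(\mathbf A_1,\dots,\mathbf A_N)$, $\mathbf X=\prod_i\mathbf X_i$ and $(s)_+=\max(s,0)$. For an affine function $E$, $\|E\|_1$ is the sum of the absolute values of its nonconstant coefficients. The index $j$ ranges over $\mathbb Z_5$.

Following [1], a pair $(\mathbf x,\boldsymbol\lambda)$ with $\mathbf x\in\mathbf X$ is *$\epsilon$-stationary* if

$$
\operatorname{dist}\big(\nabla F(\mathbf x)+\mathbf A^\top\boldsymbol\lambda+N_{\mathbf X}(\mathbf x),\mathbf 0\big)+\|\mathbf A\mathbf x-\mathbf b\|\le\epsilon,
$$

where $N_{\mathbf X}$ is the normal cone. It is *stationary* if this holds with $\epsilon=0$.

Let $D_\chi$ denote the derivative of the Lagrangian with respect to a scalar variable $\chi$. At a stationary pair over a box, $D_\chi>0$ forces $\chi$ to its lower bound, and $D_\chi<0$ forces it to its upper bound.

### 2.2 Construction

The objective will contain a weighted average of seven *heights*, one for each *mode*. The weights are decision variables, so they concentrate on the lowest heights.

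- The background mode $\infty$ pushes a time variable $t$ backward.
- The start mode $\star$ writes the first arc of a line into memory when $t$ is near zero.
- Each of five regular modes is low only when its part of the memory holds an arc whose time is near $t$. It pushes $t$ forward and writes the two neighboring arcs into memory.

**The line.** An instance of End-of-Metered-Line (EOML) [12] consists of circuits $\mathsf S,\mathsf P:\{0,1\}^n\to\{0,1\}^n$ and $\mathsf V:\{0,1\}^n\to\{0,\dots,T\}$, where $T=2^n$, $\mathsf P(0^n)=0^n\ne\mathsf S(0^n)$ and $\mathsf V(0^n)=1$. A solution is a string $p$ satisfying one of the following:

1. $\mathsf P(\mathsf S(p))\ne p$, or $\mathsf S(\mathsf P(p))\ne p\ne0^n$.
2. $p\ne0^n$ and $\mathsf V(p)=1$.
3. $\mathsf V(p)>0$ and $\mathsf V(\mathsf S(p))\ne\mathsf V(p)+1$, or $\mathsf V(p)>1$ and $\mathsf V(\mathsf P(p))\ne\mathsf V(p)-1$.

We call $(p,q)$ an *arc of time* $k\ge0$ if $q=\mathsf S(p)$, $p=\mathsf P(q)$, $\mathsf V(p)=k+1$, $\mathsf V(q)=k+2$, and $p=0^n$ when $k=0$. Thus $k\le T-2$. We may assume that $(0^n,\mathsf S(0^n))$ is an arc, since otherwise $0^n$ is a solution. This *first arc* is the only arc of time zero.

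The *successor* of $(p,q)$ is $(q,\mathsf S(q))$ and its *predecessor* is $(\mathsf P(p),p)$, whenever these pairs are arcs. An arc is *terminal* if it has no successor, or if it has positive time and no predecessor. In the first case $q$ solves EOML, and in the second case $p$ or $\mathsf P(p)$ does.

**Cells.** A *cell* $i$ is an agent with variables $(u_i,v_i)\in[0,1]^2$. Put

$$
s_i=v_i-u_i,\qquad w_i=1-u_i-v_i.
$$

The cell *rests at* $-1$, $0$ or $1$ if $(u_i,v_i)$ equals $(1,0)$, $(0,0)$ or $(0,1)$, respectively. It *stores* the bit 0 if it rests at $-1$, and the bit 1 if it rests at $1$. Its *literals* are $v_i$ and $1-v_i$.

**Codes.** We use disjoint sets of *register cells* $\mathcal N_j$ and $\mathcal C_j$, with $|\mathcal N_j|=n$, and set

$$
\mathcal S_j=\mathcal N_j\cup\mathcal N_{j+1}\cup\mathcal C_j.
$$

Take an AND/NOT circuit that tests whether $(p,q)$ is an arc of time $k$ with $k\equiv j\pmod 5$. It reads $p$ from $\mathcal N_j$, $q$ from $\mathcal N_{j+1}$, and $k$ from $n$ cells of $\mathcal C_j$. For each AND gate with input literals $\ell,\ell'$, add two cells $i,i'$ to $\mathcal C_j$ and write the equation

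$$
\ell+\ell'-2v_i-v_{i'}=0.
$$

On Boolean points this determines both new bits and gives $v_i=\ell\wedge\ell'$. One further equation says that the output literal is 1.

Let $e_0,e_1,\dots$ be the residuals of these equations and put $E_j=\sum_l4^le_l$. On Boolean points each $e_l$ is an integer in $[-3,3]$. The lowest nonzero residual is therefore not divisible by 4, so $E_j=0$ only if all residuals vanish.

Hence the Boolean zeros of $E_j$ correspond one-to-one to the arcs of time congruent to $j$. We call them the *codes* of these arcs. Let $\kappa_j$ be the linear function that reads $k$ in binary. It takes values in $[0,T-1]$ on the unit cube.

**Neighbor circuits.** Define

$$
\mathcal D_j=(\mathcal S_{j-1}\cup\mathcal S_{j+1})\setminus\mathcal S_j=\mathcal N_{j-1}\cup\mathcal C_{j-1}\cup\mathcal N_{j+2}\cup\mathcal C_{j+1}.
$$

Because the indices are taken modulo 5, these four sets are distinct and

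$$
\mathcal D_j\cap\mathcal D_{j\pm1}=\emptyset. \tag{1}
$$

Let $\Gamma_j$ be a polynomial-size AND/NOT circuit with inputs indexed by $\mathcal S_j$ and outputs indexed by $\mathcal D_j$. Given the code of an arc, it outputs the remaining bits of the codes of the successor and the predecessor. If a neighbor does not exist, the corresponding output bits are arbitrary.

Introduce a set $\mathcal G_j$ of new *gate cells*, one for each AND gate of $\Gamma_j$. Number all cells $1,\dots,\nu$, with the gate cells first and in topological order. Define

$$
r_{ji}=\begin{cases}\ell+\ell'-1,& i\in\mathcal G_j\text{ has input literals }\ell,\ell',\\ 2\ell-1,& i\in\mathcal D_j\text{ has output literal }\ell.\end{cases}
$$

Each $r_{ji}$ is affine in the $v$-variables of $\mathcal S_j$ and of earlier cells of $\mathcal G_j$. Its values lie in $[-1,1]$, and its partial derivatives have absolute value at most 2. If $\mathcal S_j$ stores an input and each $i\in\mathcal G_j\cup\mathcal D_j$ rests at $r_{ji}$, then $\mathcal D_j$ stores the output of $\Gamma_j$.

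**Parameters.** Set

$$
\begin{gathered}
M=100T,\quad B=1+\max_j\big(3T\|E_j\|_1+\|\kappa_j\|_1\big),\quad W=20MB,\quad K=10W,\\
\zeta=\frac1{10M},\quad \theta=\frac1{4\nu},\quad \delta=\zeta\theta,\quad a_i=\delta\,100^{-i},\quad \eta=\frac{a_\nu^2}{200W}.
\end{gathered}
$$

**Agents.** The agents are listed in Table 2, where $\mu\in\mathbb Z_5\cup\{\star\}$.

**Table 2.** Agents of the hard instance.

| Variables | Box | Cost |
|---|---|---|
| $(u_i,v_i)$ | $[0,1]^2$ | $Ku_iv_i+\frac{a_i^2}{4}\big(u_i(1-u_i)+v_i(1-v_i)\big)$ |
| $(z_\mu,h_\mu)$ | $[\eta,1]\times[-\bar h,\bar h]$ | $z_\mu h_\mu$ |
| $(z_\infty,t)$ | $[\eta,1]\times[0,T]$ | $z_\infty t$ |
| $(\alpha_j^+,\alpha_j^-)$ | $[0,\bar\alpha]^2$ | $0$ |
| $(\gamma_j^+,\gamma_j^-)$ | $[0,4]^2$ | $0$ |
| $(\xi_j,y_j)$ | $[-\frac34,\frac34]\times[-2,2]$ | $y_j^2/2$ |

**Constraints.** Let $s_i^0\in\{-1,1\}$, $i\in\mathcal S_0$, be the states that store the code of the first arc. Define the affine functions

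$$
\begin{aligned}
d_j&=3TE_j+t-\kappa_j,\qquad R_j=\sum_{i\in\mathcal G_j\cup\mathcal D_j}a_i(s_i-r_{ji}),\\
H_j&=-t-\kappa_j-2+M(\alpha_j^++\alpha_j^-)+W\sum_{i\in\mathcal S_j}w_i+\gamma_j^++\gamma_j^-,\\
H_\star&=20t-1+\theta\sum_{i\in\mathcal S_0}(1-s_i^0s_i).
\end{aligned}
$$

On the box, $R_j$ and its partial derivatives have absolute value at most $\delta$, and

$$
20t-1\le H_\star\le20t-\tfrac12. \tag{2}
$$

Choose $\bar\alpha=2+\max|d_j|$ and then $\bar h=1+\max|H_\mu|$, with maxima over all indices and over the boxes. The coupling constraints are

$$
h_\mu=H_\mu,\qquad \alpha_j^+-\alpha_j^-=d_j-\xi_j,\qquad \gamma_j^+-\gamma_j^-=R_j-y_j,\qquad z_\infty+\sum_\mu z_\mu=1. \tag{3}
$$

There are $6+5+5+1=17$ of them. All data are rational and computable in polynomial time.

**Remark 1.** The instance satisfies Slater's condition. Set all seven weights to $1/7$, choose the cells, $t$, $\xi_j$ and $y_j$ in the interiors of their boxes, and solve (3) for interior values of $\alpha_j^\pm$, $\gamma_j^\pm$ and $h_\mu$. The columns of $h_\mu,\alpha_j^+,\gamma_j^+,z_\infty$ form a nonsingular triangular matrix, so $\mathbf A$ also has full row rank.

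## 3 Complexity Analysis

### 3.1 Main assumptions

We study (P) under the following restrictions.

- **(A1)** $g=0$, each $\mathbf X_i$ is a bounded box in $\mathbb R^2$, and each $f_i$ is a polynomial of degree at most two. All data are rational and written in binary.
- **(A2)** $m=17$, $\mathbf A$ has full row rank, and some feasible point lies in the interior of $\mathbf X$.

We use two published results on CLS.

- **(R1)** EOML is CLS-complete. It is polynomial-time equivalent to End-of-Potential-Line [16], which is complete for PPAD ∩ PLS [17], and this class equals CLS [8].
- **(R2)** Computing an exact stationary point of a rational quadratic function over a box belongs to CLS [10].

### 3.2 Main results

Fix a stationary pair of the instance in Section 2. We show that it reveals a terminal arc. Write the Lagrangian as

$$
\begin{aligned}
F&+\sum_\mu\lambda_\mu(H_\mu-h_\mu)+\sum_j\pi_j(d_j-\xi_j-\alpha_j^++\alpha_j^-)\\
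&+\sum_j\omega_j(R_j-y_j-\gamma_j^++\gamma_j^-)+\bar\lambda\Big(1-z_\infty-\sum_\mu z_\mu\Big).
\end{aligned}
$$

Put $h_\infty=t$. A mode is *active* if its weight exceeds $\eta$. The first proposition eliminates the auxiliary variables.

**Proposition 1.** *We have $\lambda_\mu=z_\mu$, and the following hold.*

*(a) $|\pi_j|\le Mz_j$, and $\pi_j>0$ only if $d_j\ge3/4$.*

*(b) $\omega_j$ is the projection of $R_j$ onto $[-z_j,z_j]$.*

*(c) Every regular mode, active or not, satisfies*

$$
h_j=-t-\kappa_j-2+M\big(|d_j|-\tfrac34\big)_++W\sum_{i\in\mathcal S_j}w_i+\delta_j,\qquad 0\le\delta_j\le\delta. \tag{4}
$$

*(d) The height of an active mode is the smallest of the seven heights.*

**Proof of Prop. 1:** See Appendix A.

In particular, if $\mathcal S_j$ stores the code of an arc of time $k$, then

$$
d_j=t-k,\qquad h_j=-t-k-2+M\big(|t-k|-\tfrac34\big)_++\delta_j. \tag{5}
$$

The derivative with respect to time is

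$$
D_t=z_\infty+20z_\star+\sum_j(\pi_j-z_j). \tag{6}
$$

If $\chi$ is one variable of cell $i$ and $\chi'$ is the other, then

$$
D_\chi=K\chi'+\frac{a_i^2}{4}(1-2\chi)+\sum_\mu\Phi_\mu(\chi), \tag{7}
$$

where the *forces* of the modes are

$$
\Phi_\star(\chi)=z_\star\partial_\chi H_\star,\qquad \Phi_j(\chi)=z_j\partial_\chi H_j+\pi_j\partial_\chi d_j+\omega_j\partial_\chi R_j.
$$

Mode $\star$ acts only on $\mathcal S_0$, and mode $j$ acts only on $\mathcal S_j\cup\mathcal G_j\cup\mathcal D_j$. On $\mathcal G_j\cup\mathcal D_j$ we have $\Phi_j(\chi)=\omega_j\partial_\chi R_j$.

Apart from the term $-Wz_j$ present on $\mathcal S_j$, Prop. 1 bounds the force of mode $j$ by $(B+MB+1)z_j\le0.1Wz_j$. Therefore

$$
\begin{cases}-1.1Wz_j\le\Phi_j(\chi)\le-0.9Wz_j,&\text{if } i\in\mathcal S_j,\\ |\Phi_\mu(\chi)|\le0.1Wz_\mu,&\text{in all other cases.}\end{cases} \tag{8}
$$

The total force of the inactive modes on any cell variable thus has absolute value at most

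$$
6.6W\eta\le a_\nu^2/16. \tag{9}
$$

The next proposition shows that a regular mode can be active only near a valid code. We *round* a cell to the bit 1 if $v_i\ge1/2$, and to 0 otherwise.

**Proposition 2.** *(a) If mode $j$ is active, each cell of $\mathcal S_j$ has one variable equal to zero and the other larger than $1/2$. These cells round to the code of an arc of time $k\equiv j$, and $|t-k|<0.8$.*

*(b) At most two regular modes are active. If two are active, one of their arcs is the successor of the other.*

*(c) If $\star$ is active, then $t\le1/19$. In that case the only regular mode that can be active is mode 0, with the first arc.*

**Proof of Prop. 2:** If one variable of a cell is at least $1/4$, then by (7) and (8) the derivative in the other is at least $K/4-1/4-1.1W>0$. The other variable is then zero. If both variables are below $1/4$, then $w_i>1/2$. Hence $w_i\ge0$ for every cell, and a cell with $w_i<1/2$ has its two variables equal to $0$ and $1-w_i$.

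(a) By Prop. 1(d), $h_j\le t$. Equation (4) gives

$$
M\big(|d_j|-\tfrac34\big)_++W\sum_{i\in\mathcal S_j}w_i\le2t+\kappa_j+2\le4T.
$$

Thus $|d_j|\le0.79$, and $w_i\le1/(500B)$ on $\mathcal S_j$. This proves the first assertion. It also shows that rounding $v$ to $\hat v$ changes $d_j$ by at most $1/500$, so

$$
|3TE_j(\hat v)+t-\kappa_j(\hat v)|<0.8.
$$

Since $E_j(\hat v)$ is an integer and $|t-\kappa_j(\hat v)|\le T$, we obtain $E_j(\hat v)=0$. The remaining assertions follow.

(b) The times of distinct active regular modes are distinct integers in an interval of length $1.6$. There are therefore at most two, and they are consecutive. The corresponding modes $j$ and $j+1$ share the register $\mathcal N_{j+1}$, so the head of the earlier arc is the tail of the later one.

(c) By (2), $20t-1\le h_\star\le t$. Part (a) then permits only $k=0$. ∎

Choose a mode of largest weight among the six modes other than $\infty$. Call it the *leading mode* and denote its weight by $z^*$.

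**Proposition 3.** *We have $z^*\ge\zeta$. The leading mode is a regular mode $j$, and $\mathcal S_j$ stores the code of an arc.*

**Proof of Prop. 3:** Suppose that $z^*<\zeta$. Then $z_\infty>1-6\zeta$, so mode $\infty$ is active. By (6),

$$
D_t\ge1-6\zeta-5\zeta(M+1)>0.
$$

Hence $t=0$, and (2) gives $h_\star<0=h_\infty$. This contradicts Prop. 1(d). Thus $z^*\ge\zeta>\eta$, and the leading mode is active.

Suppose next that the leading mode is $\star$. Consider $i\in\mathcal S_0$ with $s_i^0=1$; the case $s_i^0=-1$ is the same with $u_i$ and $v_i$ exchanged. We have $\Phi_\star(u_i)\ge\delta$ and $\Phi_\star(v_i)\le-\delta$. The second term of (7) and the inactive modes together contribute less than $\delta$ in absolute value. By Prop. 2(c), the only remaining force can come from mode 0.

If mode 0 is inactive, then $D_{u_i}>0$, so $u_i=0$. If it is active, then $u_i=0$ by Prop. 2, and $\Phi_0(v_i)<0$ by (8). In both cases $D_{v_i}<0$, so $v_i=1$.

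Thus $\mathcal S_0$ stores the first arc. Since $t\le1/19$, (5) gives $h_0\le-2+\delta<-1\le h_\star$, which is again a contradiction.

The leading mode is therefore some $j\in\mathbb Z_5$. Let $\chi$ be the nonzero variable of a cell $i\in\mathcal S_j$, as in Prop. 2(a). By (7), (8) and $Wz^*\ge2$,

$$
D_\chi\le a_i^2/4-0.9Wz^*+5(0.1Wz^*)<0.
$$

Hence $\chi=1$, and the cells store their rounded values. ∎

We next show that the single price $\omega_j$ evaluates the whole circuit $\Gamma_j$.

**Proposition 4.** *Let $j$ be the leading mode. Then $\mathcal D_j$ stores the output of $\Gamma_j$ on the code stored in $\mathcal S_j$.*

**Proof of Prop. 4:** Evaluating the functions $r_{ji}$ in order on this code assigns a target $s_i^*\in\{-1,0,1\}$ to every cell of $\mathcal G_j\cup\mathcal D_j$. We prove by induction on $i$ that each of these cells rests at its target.

Suppose that all earlier ones do. Their terms in $R_j$ vanish, and $r_{ji}=s_i^*$. The weights of the later cells sum to at most $a_i/99$. Hence

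$$
R_j=a_i(s_i-s_i^*+\epsilon_1),\qquad \partial_{v_i}R_j=a_i(1+\epsilon_2),\qquad \partial_{u_i}R_j=-a_i,
$$

with $|\epsilon_1|,|\epsilon_2|\le2/99$. Since $|R_j|\le\delta\le z_j$, Prop. 1(b) gives $\omega_j=R_j$.

We have $\frac2{99}+(2+\frac2{99})\frac2{99}<\frac1{16}$. Together with (7) and (9), this yields

$$
\begin{aligned}
D_{v_i}&=Ku_i+a_i^2\Big(s_i-s_i^*+\frac{1-2v_i}{4}+e\Big)+\Phi'(v_i),\\
D_{u_i}&=Kv_i+a_i^2\Big(s_i^*-s_i+\frac{1-2u_i}{4}+e'\Big)+\Phi'(u_i),
\end{aligned} \tag{10}
$$

where $|e|,|e'|\le1/8$ and $\Phi'$ is the total force of the other active modes.

If $\star$ is active, then $j=0$, so $\star$ does not act on cell $i$. Any other active regular mode is $j'=j\pm1$. By (1), it acts on cell $i$ only if $i\in\mathcal S_{j'}$. In that case, Prop. 2 and the uniqueness of codes show that the cell already rounds to its target. Using (8), we are left with two situations:

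- (I) $\Phi'(u_i)=\Phi'(v_i)=0$.
- (II) Both forces are negative, and either $s_i^*=1$ and $u_i=0$, or $s_i^*=-1$ and $v_i=0$.

Let $s_i^*=1$. In situation (I), (10) gives

$$
D_{u_i}=Kv_i+a_i^2\big(\tfrac54-v_i+\tfrac12u_i+e'\big)>0.
$$

Thus $u_i=0$ in both situations. Then $D_{v_i}\le a_i^2(\frac12v_i-\frac34+e)<0$, so $v_i=1$. The case $s_i^*=-1$ is symmetric.

Let $s_i^*=0$. We are then in situation (I), and

$$
D_{v_i}=(K-a_i^2)u_i+a_i^2\big(\tfrac12v_i+\tfrac14+e\big)>0.
$$

Hence $v_i=0$, and likewise $u_i=0$. This completes the induction. ∎

It remains to use stationarity in the time variable.

**Proposition 5.** *The arc stored by the leading mode is terminal.*

**Proof of Prop. 5:** Let the leading mode $j$ store an arc of time $k$, and suppose that this arc is not terminal. By Prop. 4, $\mathcal S_{j+1}$ stores its successor and, if $k\ge1$, $\mathcal S_{j-1}$ stores its predecessor. Formula (5) applies to these modes and to $j$. By Prop. 2, they include every active regular mode, and $|t-k|<0.8$.

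First, $t<k+1/4$. Otherwise $|t-k-1|\le3/4$, and

$$
h_{j+1}\le-t-k-3+\delta<h_j,
$$

contrary to Prop. 1(d).

Second, some height is below $-1$. If $t\ge k-3/4$, then $h_j\le-2+\delta$. Otherwise $k\ge1$ and $|t-(k-1)|\le3/4$, so $h_{j-1}\le-2+\delta$. Since $h_\star\ge-1$ and $h_\infty\ge0$, both $\star$ and $\infty$ are inactive.

Third, $\pi_{j'}\le0$ for every active regular mode $j'$. Indeed, if its arc has time $k'$ and $\pi_{j'}>0$, then $t\ge k'+3/4$ by Prop. 1(a). By the first step, this requires $k'=k-1$ and $|t-k|\le1/4$. But then

$$
h_j\le-t-k-2+\delta<-t-k-1\le h_{j'},
$$

so $j'$ is not active.

Substituting these facts into (6) gives

$$
D_t\le-\zeta+(21+4M)\eta<0.
$$

Hence $t=T$, which contradicts $t<k+1\le T-1$. ∎

We can now state the main result.

**Theorem 1.** *For problem (P) under (A1) and (A2), each of the following tasks is CLS-complete.*

*(a) Compute a stationary pair.*

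*(b) Given a rational $\epsilon>0$ in binary, compute an $\epsilon$-stationary pair.*

*(c) Given a rational $\Lambda>0$ in binary, compute a stationary point of*

$$
\min_{\mathbf x\in\mathbf X}\ \sum_{i=1}^Nf_i(\mathbf x_i)+\frac\Lambda2\|\mathbf A\mathbf x-\mathbf b\|^2. \tag{11}
$$

**Proof of Theorem 1:** The construction of Section 2 takes polynomial time and satisfies (A1) and (A2). Given a stationary pair, we select the leading mode and read its arc $(p,q)$. By Props. 3 and 5, one of $q$, $p$ and $\mathsf P(p)$ solves EOML, and we can test which one does. Thus (a) is CLS-hard by (R1).

Appendix B gives polynomial-time reductions from (a) to (b) and from (b) to (c). Task (c) belongs to CLS by (R2). All three tasks are therefore CLS-complete. ∎

**Corollary 1.** *Unless CLS = FP, no algorithm computes an $\epsilon$-stationary pair of (P) under (A1) and (A2) in time polynomial in the input size and $\log(1/\epsilon)$. The same holds for deterministic distributed algorithms whose number of rounds and local computation obey such a bound.*

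**Proof of Corollary 1:** A centralized algorithm of this kind solves task (b) in polynomial time. A distributed one can be simulated centrally with polynomial overhead. ∎

**Remark 2.** The Hessian of (11) is $2\times2$ block diagonal plus the rank-17 matrix $\Lambda\mathbf A^\top\mathbf A$. Theorem 1(c) therefore strengthens the hardness theorem of [10], which our proof does not use.

**Remark 3.** The coefficients of the instance have polynomial length but exponentially different sizes. The theorem concerns high accuracy relative to the scale of the data. It is consistent with the polynomial bounds in $1/\epsilon$ of Table 1, and with linear rates whose constants depend on the instance.

## 4 Example and Applications

### 4.1 A numerical example

We illustrate Prop. 4 with a single gate cell whose input literals are held fixed. Put $r=\ell+\ell'-1$ and consider

$$
\min_{(u,v)\in[0,1]^2}\ 10uv+\tfrac14\big(u(1-u)+v(1-v)\big)+\tfrac12(v-u-r)^2.
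$$

The objective is indefinite, with

$$
D_u=9v+\tfrac12u+\tfrac14+r,\qquad D_v=9u+\tfrac12v+\tfrac14-r.
$$

For $r=-1,0,1$, the only stationary points are $(1,0)$, $(0,0)$ and $(0,1)$, respectively. Thus $v=\ell\wedge\ell'$.

These points do not move when $r$ is perturbed by less than $1/4$. This margin allows later gates to use the lower digits of the same constraint. For $r=1/2$, however, the stationary point is $(0,1/2)$. The term $W\sum_iw_i$ in the heights prevents such fractional inputs from occurring in an active mode.

### 4.2 Application: proximal ADMM and model predictive control

The method of [1] updates the multiplier by

$$
\boldsymbol\lambda^{k+1}=(1-\tau)\boldsymbol\lambda^k+\rho(\mathbf A\mathbf x^{k+1}-\mathbf b).
$$

Its motivating application is model predictive control. A basic problem of that kind, with horizon $N$, states $\boldsymbol\sigma_i$ and inputs $\mathbf x_i$, is

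$$
\min\ \sum_{i=1}^Nf_i(\mathbf x_i)\quad\text{s.t.}\quad \boldsymbol\sigma_i=\boldsymbol\sigma_{i-1}+\mathbf A_i\mathbf x_i,\quad \mathbf x_i\in\mathbf X_i,\quad \boldsymbol\sigma_0=\mathbf 0,\quad\boldsymbol\sigma_N=\mathbf b. \tag{12}
$$

**Corollary 2.** *The following tasks are CLS-hard.*

*(a) Under (A1) and (A2), compute a fixed point of the proximal ADMM of [1], with $\rho>0$ and $\tau\in(0,1)$ given in binary.*

*(b) Compute a stationary point of (12) with 17 states, two box-constrained inputs and quadratic stage costs.*

**Proof of Corollary 2:** (a) Take the proximal terms large enough that the local subproblems are strongly convex. A pair is then a fixed point exactly when

$$
\tau\boldsymbol\lambda=\rho(\mathbf A\mathbf x-\mathbf b),\qquad \mathbf 0\in\nabla F(\mathbf x)+\mathbf A^\top\big(\boldsymbol\lambda+\rho(\mathbf A\mathbf x-\mathbf b)\big)+N_{\mathbf X}(\mathbf x).
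$$

These conditions say that $\mathbf x$ is stationary for (11) with $\Lambda=\rho(1+\tau)/\tau$. Every rational $\Lambda>0$ arises in this way, so Theorem 1(c) applies.

(b) Stationarity in the free states $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_{N-1}$ makes all costates equal. Their common value is a multiplier for (P), so Theorem 1(a) applies. ∎

The stages of (12) can also be read as agents on a path. The hardness therefore persists when agents of fixed size are coupled only to their immediate neighbors.

## 5 Conclusion and Future Work

This paper asked whether small agents, a separable objective and a fixed number of coupling constraints make stationary points easy to compute to high accuracy. Unless CLS = FP, they do not. Two-variable quadratic agents sharing 17 constraints already have the full complexity of CLS. In the worst case, the cost of high accuracy therefore belongs to problem (P) itself, and no change to the primal or dual update can make it polynomial in the input size and $\log(1/\epsilon)$.

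Two questions remain. The constant 17 has not been optimized, and we do not know the least number of constraints for which the theorem holds. The construction also needs two variables per cell, so that a linear function can detect fractional states. Whether hardness holds for scalar agents with a fixed number of constraints is open.

## References

[1] Y. Yang, Q.-S. Jia, Z. Xu, X. Guan, C. J. Spanos, "Proximal ADMM for nonconvex and nonsmooth optimization," *Automatica*, vol. 146, 2022. arXiv:2205.01951.

[2] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, vol. 20, 1980.

[3] J. J. Moré, S. A. Vavasis, "On the solution of concave knapsack problems," *Math. Program.*, vol. 49, 1991.

[4] S. A. Vavasis, "Local minima for indefinite quadratic knapsack problems," *Math. Program.*, vol. 54, 1992.

[5] J. Zhang, Z.-Q. Luo, "A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization," *SIAM J. Optim.*, vol. 32, 2022.

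[6] L. F. Maia, R. D. C. Monteiro, G. N. Silva, "A parallel adaptive proximal ADMM for linearly constrained separable composite optimization problems," arXiv:2611.00570, 2026.

[7] L. Li, K. Deng, J. Hu, C. Cui, "Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization," arXiv:2611.40934, 2026.

[8] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," *J. ACM*, vol. 70, 2023.

[9] Y. Babichenko, A. Rubinstein, "Settling the complexity of Nash equilibrium in congestion games," *STOC*, 2021.

[10] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, "The complexity of computing KKT solutions of quadratic programs," *STOC*, 2024.

[11] S. Sahni, "Computationally related problems," *SIAM J. Comput.*, vol. 3, 1974.

[12] P. Hubáček, E. Yogev, "Hardness of continuous local search: Query complexity and cryptographic lower bounds," *SIAM J. Comput.*, vol. 49, 2020.

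[13] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, 1993.

[14] Y. Babichenko, A. Rubinstein, "Communication complexity of Nash equilibrium in potential games," *FOCS*, 2020. arXiv:2011.06660.

[15] A. A. Schäffer, M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, vol. 20, 1991.

[16] J. Fearnley, S. Gordon, R. Mehta, R. Savani, "Unique end of potential line," *J. Comput. Syst. Sci.*, vol. 114, 2020.

[17] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, R. Tao, "Further collapses in TFNP," *CCC*, 2022.

[18] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

## Appendix A. Proof of Proposition 1

Feasibility and the choice of $\bar h$ place $h_\mu$ in the interior of its interval. Hence $D_{h_\mu}=z_\mu-\lambda_\mu=0$.

(a) We have $D_{\alpha_j^\pm}=Mz_j\mp\pi_j$. The sum of these two derivatives is positive, so at least one of $\alpha_j^\pm$ is zero. The other equals $|d_j-\xi_j|<\bar\alpha$. Neither is at its upper bound, so both derivatives are nonnegative. This gives $|\pi_j|\le Mz_j$.

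If $\pi_j>0$, then $\alpha_j^-=0$, and $D_{\xi_j}=-\pi_j$ forces $\xi_j=3/4$. Therefore $d_j=3/4+\alpha_j^+$. Similarly, $\pi_j<0$ gives $d_j=-3/4-\alpha_j^-$. If $\pi_j=0$, then $\alpha_j^\pm=0$ and $|d_j|\le3/4$. In all cases,

$$
\alpha_j^++\alpha_j^-=\big(|d_j|-\tfrac34\big)_+. \tag{A.1}
$$

(b) We have $D_{\gamma_j^\pm}=z_j\mp\omega_j$ and $|R_j-y_j|<4$. The same argument shows that one of $\gamma_j^\pm$ is zero and that $|\omega_j|\le z_j\le1$. Since $D_{y_j}=y_j-\omega_j$ and $y_j\in[-2,2]$, we obtain $y_j=\omega_j$.

If $\gamma_j^+>0$, then $\omega_j=z_j$ and $R_j=z_j+\gamma_j^+$. If $\gamma_j^->0$, then $\omega_j=-z_j$ and $R_j=-z_j-\gamma_j^-$. Otherwise $\omega_j=R_j$. This proves (b) and gives

$$
\gamma_j^++\gamma_j^-=(|R_j|-z_j)_+\le\delta. \tag{A.2}
$$

(c) Substitute (A.1) and (A.2) into $h_j=H_j$.

(d) The seven weights are positive and sum to one, so none is at its upper bound. The derivative with respect to a weight is the corresponding height minus $\bar\lambda$. Every height is therefore at least $\bar\lambda$, with equality for the active modes. ∎

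## Appendix B. The reductions in Theorem 1

**From (a) to (b).** Let $(\mathbf x,\boldsymbol\lambda)$ be $\epsilon$-stationary, and record which bounds are attained at $\mathbf x$. Consider the linear program that minimizes $e$ over $(\mathbf x',\boldsymbol\lambda',e)$ subject to the following conditions:

- $\mathbf x'\in\mathbf X$, and $\mathbf x'$ attains every recorded bound.
- $\|\mathbf A\mathbf x'-\mathbf b\|_\infty\le e$.
- Each component of $\nabla F(\mathbf x')+\mathbf A^\top\boldsymbol\lambda'$ is at least $-e$ unless the upper bound of that coordinate is recorded, and at most $e$ unless its lower bound is recorded.

The point $(\mathbf x,\boldsymbol\lambda,\epsilon)$ is feasible, so the optimal value lies in $[0,\epsilon]$.

A rational linear program with a finite optimum can be solved in polynomial time, and its optimal value has polynomial encoding length [18]. The coefficients here come only from the instance. There is therefore a polynomial $\varphi$, independent of the recorded bounds, such that the optimal value is either zero or at least $2^{-\varphi(L)}$, where $L$ is the input size.

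For $\epsilon=2^{-\varphi(L)-1}$, the optimal value is zero. Any optimal solution is then a stationary pair.

**From (b) to (c).** Compute positive rational bounds $G\ge\max_{\mathbf X}\|\nabla F\|$ and $\Delta\ge\operatorname{diam}\mathbf X$ of polynomial length, and set $\Lambda=G\Delta/\epsilon^2$. Let $\mathbf x$ be stationary for (11) and put $\boldsymbol\lambda=\Lambda(\mathbf A\mathbf x-\mathbf b)$. Then

$$
\mathbf 0\in\nabla F(\mathbf x)+\mathbf A^\top\boldsymbol\lambda+N_{\mathbf X}(\mathbf x).
$$

For any feasible point $\bar{\mathbf x}$ of (P), this inclusion gives

$$
\Lambda\|\mathbf A\mathbf x-\mathbf b\|^2=\langle\mathbf A^\top\boldsymbol\lambda,\mathbf x-\bar{\mathbf x}\rangle\le\langle\nabla F(\mathbf x),\bar{\mathbf x}-\mathbf x\rangle\le G\Delta.
$$

Hence $\|\mathbf A\mathbf x-\mathbf b\|\le\epsilon$, and $(\mathbf x,\boldsymbol\lambda)$ is $\epsilon$-stationary. ∎
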